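# The Exact Order of Asymptotic Analysis Needed to Decide Boundedness from Below of Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract** The first and second order asymptotic functions give necessary conditions for boundedness from below. We show that these conditions are sufficient for all real polynomials of degree at most $d$ on $\mathbb{R}^n$ if and only if $n=1$, or $d\le 3$, or $n=2$ and $d\le 7$. More generally, we determine the least order of asymptotic conditions that suffices. It is $1$ if $n=1$ or $d\le3$. It is $n$ if $n=2$ and $4\le d\le7$, or if $n=3$ and $4\le d\le5$. In all other cases it is $n+1$, the same as for arbitrary functions. For $n\ge4$ we construct a quartic that is unbounded from below, but becomes bounded from below on adding $|\ell|^\beta$, for any nonzero linear form $\ell$ and any $\beta>2^{3-n}$. In two variables, the infimum of the exponents for which this can happen in degree at most $d$ is $2/d+O(d^{-3/2})$.

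**Keywords** Asymptotic functions · Second and higher order asymptotic directions · Boundedness from below · Polynomial optimization

**Mathematics Subject Classification** 90C26 · 90C23 · 14P10

## 1 Introduction

A minimization problem has a finite value only if the objective function does not decrease without bound at infinity. Asymptotic functions look for such a decrease one scale at a time. The first order function examines the limit direction of a sequence, and the second order function examines the drift away from that direction.

Hadjisavvas and Luc [1] obtained in this way two necessary conditions for boundedness from below. Flores-Bazán, Hadjisavvas, Lara and Montenegro [2, Proposition 3.1] proved that, for a proper lower semicontinuous function, a weak form of these conditions gives a lower bound along each line meeting the relative interior of the domain. They also exhibited a convex extended-valued function on $\mathbb{R}^2$ which satisfies both conditions and is unbounded from below [2, Example 3.3].

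One may try to close this gap by raising the order of the conditions, or by restricting the class of functions. For unconstrained polynomials, we determine exactly what the two remedies achieve. Let $\kappa(n,d)$ be the least $k$ such that the conditions up to order $k$ imply boundedness from below for all real polynomials of degree at most $d$ on $\mathbb{R}^n$. We prove that

$$
\kappa(n,d)=\begin{cases}1, & \text{if } n=1 \text{ or } d\le 3,\\ n, & \text{if } n=2,\ 4\le d\le 7, \text{ or } n=3,\ 4\le d\le 5,\\ n+1, & \text{otherwise.}\end{cases}\tag{1}
$$

Order $n+1$ suffices for every function. Thus, from four variables on, quartics are as bad as arbitrary functions. In contrast, the second order conditions of [1,2] are exact for plane polynomials up to degree seven.

In Section 2 we recall those conditions, iterate them to arbitrary order, and restate them in terms of penalties. In Section 3 we prove (1). We then estimate how slowly, compared with all linear forms, a polynomial can tend to $-\infty$.

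## 2 Some Preliminaries and Higher Order Notions

For positive sequences, $a_j\gg b_j$ means $a_j/b_j\to+\infty$. We write $a_j\sim b_j$ when $a_j/b_j\to1$. The Euclidean distance to a linear subspace $V$ is denoted by $d_V$. In this section, $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is any proper function.

### 2.1 Asymptotic Conditions of First, Second and Higher Order

The asymptotic function of $f$ is

$$
f^\infty(u)=\inf\Big\{\liminf_{j}\frac{f(x_j)}{s_j}:\ s_j\to+\infty,\ \frac{x_j}{s_j}\to u\Big\}.
$$

The second order asymptotic function was introduced in [1] and studied further in [3]. When $f^\infty(u)=0$, it is given by (see [2, formula (6)])

$$
f^{\infty2}(u;v)=\inf\Big\{\liminf_{j}\frac{f(x_j)}{s_j}:\ s_j,t_j\to+\infty,\ \frac{x_j}{s_j}-t_ju\to v\Big\}.
$$

The necessary conditions of [1], recalled in [2, Theorem 3.4], are:

$(a)$ $f^\infty(u)\ge0$ for all $u$;

$(b)$ if $u\neq0$ and $f^\infty(u)=0$, then $f^{\infty2}(u;v)\ge0$ for all $v$.

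In [2], $u$ and $v$ range over the first and second order asymptotic cones of $\operatorname{dom}f$. This makes no difference, since the functions equal $+\infty$ outside those cones. The construction iterates directly.

**Definition 2.1** A sequence $\{x_j\}$ *follows* $(u_1,\dots,u_k)$ with scales $s_j^1\gg\dots\gg s_j^k\gg1$ if

$$
x_j=s_j^1u_1+\dots+s_j^ku_k+o(s_j^k).
$$

The empty tuple is called *critical*. If $(u_1,\dots,u_{k-1})$ is critical, set

$$
f^{\infty k}(u_1,\dots,u_{k-1};u_k):=\inf\ \liminf_j\frac{f(x_j)}{s_j^k},
$$

where the infimum is over all such sequences and scales. We call $(u_1,\dots,u_k)$ critical if this value is $0$.

We say that $f$ satisfies $(H_k)$ if $f^{\infty i}(u_1,\dots,u_{i-1};v)\ge0$ for all $i\le k$, all critical $(u_1,\dots,u_{i-1})$ and all $v\in\mathbb{R}^n$.

Condition $(H_1)$ is $(a)$. Condition $(H_2)$ is the conjunction of $(a)$ and $(b)$, because $f^{\infty2}(0;\cdot)=f^\infty$ when $f^\infty(0)=0$. The number $\kappa(n,d)$ is the least $k\ge1$ such that every polynomial of degree at most $d$ on $\mathbb{R}^n$ satisfying $(H_k)$ is bounded from below.

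### 2.2 A Description by Penalties

Expansions of a sequence along successive directions are well known; see [4] for a systematic treatment. We need the following form.

**Lemma 2.1** *For every sequence in a Euclidean space there are a subsequence and an orthonormal basis $e_1,e_2,\dots$ in which the coordinates $\xi_j^i$ of the subsequence are nonnegative and satisfy $\xi_j^{i+1}\le\delta_j\xi_j^i$, with $\delta_j\to0$.*

*Proof* If infinitely many terms vanish, any basis works. Otherwise we may assume that $x_j/\|x_j\|\to e_1$. Then $\xi_j^1\sim\|x_j\|$, and the projection of $x_j$ onto $e_1^\perp$ is $o(\xi_j^1)$. Apply induction on the dimension to these projections. □

**Proposition 2.1** *Condition $(H_k)$ holds if and only if $f+\varepsilon d_V$ is bounded from below for every $\varepsilon>0$ and every linear subspace $V$ with $\dim V\le k-1$.*

*Proof* Assume the second property. Let $\{x_j\}$ follow $(u_1,\dots,u_i)$, with $i\le k$, and let $V$ be the span of $u_1,\dots,u_{i-1}$. Then $d_V(x_j)/s_j^i\to d_V(u_i)$. Hence $\liminf f(x_j)/s_j^i\ge-\varepsilon d_V(u_i)$ for all $\varepsilon>0$, which gives $(H_k)$.

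Conversely, assume $(H_k)$, and suppose that $f(x_j)+\varepsilon d_V(x_j)\to-\infty$ with $\dim V\le k-1$. Then $r_j:=-f(x_j)\to+\infty$ and $d_V(x_j)=O(r_j)$. Apply Lemma 2.1 to the projections of $x_j$ onto $V$. We may assume that each ratio $\xi_j^i/r_j$ has a limit in $[0,+\infty]$. The limit is infinite precisely for $i\le m$, where $0\le m\le k-1$. Along a further subsequence,

$$
x_j=\xi_j^1e_1+\dots+\xi_j^me_m+r_jv+o(r_j)
$$

for some $v$. For each $i\le m$, the sequence follows $(e_1,\dots,e_i)$, and $f(x_j)<0$. By $(H_k)$ and induction on $i$, all these tuples are critical. But $f^{\infty(m+1)}(e_1,\dots,e_m;v)\le-1$, contradicting $(H_k)$. □

**Definition 2.2** Given $\beta>0$, we say that $f$ satisfies $(P_\beta)$ if $f+|\ell|^\beta$ is bounded from below for every nonzero linear form $\ell$.

Clearly $(P_\beta)$ implies $(P_{\beta'})$ for $\beta'>\beta$. The functions $\varepsilon d_V$ with $V$ a hyperplane are exactly the functions $|\ell|$ with $\ell\ne0$. Proposition 2.1 therefore has the following consequences.

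**Corollary 2.1**

$(i)$ *If $f$ satisfies $(H_k)$, then it is bounded from below on every affine subspace of dimension at most $k-1$.*

$(ii)$ *Condition $(H_n)$ is equivalent to $(P_1)$.*

$(iii)$ *Condition $(H_{n+1})$ holds if and only if $f$ is bounded from below.*

We will verify $(P_\beta)$ by the next test.

**Lemma 2.2** *Let $\theta>0$. Suppose that $|f(x_j)|=O(|\ell(x_j)|^\theta)$ for every nonzero linear form $\ell$ and every sequence with $f(x_j)\to-\infty$. Then $f$ satisfies $(P_\beta)$ for all $\beta>\theta$.*

*Proof* If $f+|\ell|^\beta\to-\infty$ along a sequence, then $f\to-\infty$ and $|\ell|^\beta\le|f|=O(|\ell|^\theta)$ along it. Hence $\ell$ is bounded along the sequence, and then so is $f$, a contradiction. □

*Example 2.1* Let $f(x)=-\sqrt{x_n}$ on the set $\{x:\ x_n\ge0,\ x_i\ge x_{i+1}^2 \text{ for } i<n\}$, and $f=+\infty$ elsewhere. For $n=2$ this is [2, Example 3.3]. The chain of squares goes back to Khachiyan; see [5]. If $f\to-\infty$, then $x_1\gg\dots\gg x_n$, so Lemma 2.2 applies with $\theta=1/2$. Thus order $n+1$ is needed for convex functions in every dimension.

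## 3 Applications to Polynomials

A polynomial of degree at most three that is unbounded from below on a polyhedron is so along a ray, and this fails for quartics; see [6, Section 5]. Del Pia [7] showed that neighborhoods of rays do not suffice for quartics either. Criteria valid in every degree were obtained in [8,9], by following the function along the branches of its tangency variety. These works do not address the sufficiency of $(H_k)$.

Note that a polynomial of odd degree decreases at least linearly along some ray. Hence *a nonconstant polynomial satisfying $(H_1)$ has even degree*.

### 3.1 Characterizing Boundedness from Below in Low Degree

Both exceptional cases in (1) reduce to the study of a rational function of two variables. Call a sequence or a curve in $\mathbb{R}^2$ *horizontal* if $|x|\gg|y|\gg1$ along it. Consider the following situation.

**(S)** The polynomial $A\in\mathbb{R}[y]$ is nonzero, nonnegative and of degree at most $2$. We have $\Delta=AC-B^2$ with $B,C\in\mathbb{R}[x,y]$, and $g:=\Delta/A$ on $\{A>0\}$. The function $g+|\ell|$ is bounded from below for every nonzero linear form $\ell$, and $g\to-\infty$ along some horizontal sequence.

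We use the Newton–Puiseux theorem [10, Chapter 2]. For large $|y|$, the real zeros of a nonzero polynomial $P(x,y)$ lie on finitely many branches. On each of them, $x$ is a convergent real Laurent series in $|y|^{-1/\nu}$ with finitely many unbounded terms, for some integer $\nu\le\deg_xP$.

**Lemma 3.1** *Assume* (S). *After replacing $y$ by $-y$ if necessary, the curve $\Delta_x=0$ has a real branch $x=\xi(y)$, $y\to+\infty$, such that*

$$
\xi(y)\sim cy^\mu,\qquad g(\xi(y),y)\sim-\gamma y^\theta,\tag{2}
$$

*where $c\ne0$, $\mu>1$, $\gamma>0$ and $0<\theta<1$. Moreover, $\Delta_x\not\equiv0$, and every horizontal sequence satisfies*

$$
\liminf_j\frac{g(x_j,y_j)}{|y_j|^\theta}\ge-\gamma.\tag{3}
$$

*Proof* Take any horizontal sequence with $g(x_j,y_j)\to-\infty$. Let $I_j$ be the connected component of $\{x:\ g(x,y_j)\le g(x_j,y_j)\}$ that contains $x_j$. For each $K>0$, the function $g$ is bounded from below on the lines $x=\pm Ky$. Hence $I_j$ is disjoint from $[-K|y_j|,K|y_j|]$ for large $j$.

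In particular, the polynomial $g(\cdot,y_j)$ is nonconstant, so $\Delta_x\not\equiv0$. This polynomial is bounded from below, because $g+|y|$ is. Thus $I_j$ is compact and contains a local minimizer $\tilde x_j$. The sequence $(\tilde x_j,y_j)$ is horizontal, lies on $\Delta_x=0$, and satisfies $g(\tilde x_j,y_j)\le g(x_j,y_j)$. A subsequence lies on a single branch. That branch is horizontal, and $g\to-\infty$ along it.

On each of the finitely many branches with these two properties, $g\sim-\gamma|y|^\theta$ for some $\gamma,\theta>0$. Here $\theta<1$, since $g+\varepsilon|y|$ is bounded from below for every $\varepsilon>0$. Choose a branch for which $(\theta,\gamma)$ is lexicographically largest. If (3) failed, the construction above would produce a branch with a larger pair. □

We attach some integers to this branch. Write $\mu=b/a$ in lowest terms, so that $b>a\ge1$. Let $\nu$ be the least positive integer such that $X(t):=\xi(t^\nu)$ is a Laurent series in $1/t$. Then $\nu=ah$ for some integer $h$. Moreover, $\nu\theta$ is an integer, so $\nu\ge2$.

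Give $x$ the weight $b$ and $y$ the weight $a$. Let $W$ be the largest weight of a monomial of $\Delta$, let $\Delta_0$ be the sum of the terms of weight $W$, and set $\varphi(s):=\Delta_0(s,1)$. Then $\varphi\not\equiv0$ and, coefficientwise in $s$,

$$
y^{-W/a}\Delta(sy^\mu,y)\longrightarrow\varphi(s)\quad\text{as } y\to+\infty.\tag{4}
$$

Let $\sigma$ be the multiplicity of $c$ as a zero of $\varphi$. The completion of the square in the next proof is the approximate root construction of Abhyankar and Moh [11].

**Proposition 3.1** *Under* (S), *the following statements are true.*

$(i)$ *The number $\sigma$ is even, $\sigma\ge h+1$, and $\deg\Delta\ge\sigma b$.*

$(ii)$ *If $\sigma=2$, then $\deg\Delta>2b$.*

$(iii)$ $\deg\Delta\ge7$.

*Proof* $(i)$ The series $X(\omega t)$, with $\omega^\nu=1$, are zeros of $\Delta_x(\cdot,t^\nu)$. They are distinct, by the minimality of $\nu$. Hence $\deg_x\Delta\ge\nu+1\ge3$, and so $W/a\ge3\mu>3$.

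Since $g+|y|$ is bounded from below, there is a constant $K$ with $\Delta(x,y)\ge-Ky^3$ for all $x$ and all large $y$. Also $\Delta(\xi(y),y)=O(y^3)$. It follows from (4) that $\varphi\ge0$ on $\mathbb{R}$ and $\varphi(c)=0$. Thus $\sigma$ is even and positive.

The $h$ series $X(\omega t)$ with $\omega^h=1$ all have the leading term $ct^{hb}$. The derivative in $s$ of the left-hand side of (4) therefore has $h$ distinct zeros tending to $c$. By Hurwitz's theorem, $\sigma-1\ge h$.

Finally, $\Delta_0$ is a monomial times a homogeneous polynomial in $x^a$ and $y^b$. Since $c\neq0$, it is divisible by $(x^a-c^ay^b)^\sigma$. This gives $\deg\Delta\ge\sigma b$.

$(ii)$ Suppose that $\sigma=2$ and $\deg\Delta=2b$. Then $\Delta_0=\lambda(x^a-c^ay^b)^2$ with $\lambda>0$, and $W=2ab$. We claim that

$$
\Delta=\lambda Q^2+R,\qquad \deg_xR<a,\tag{5}
$$

for real polynomials $Q$ and $R$, where $Q-(x^a-c^ay^b)$ has weight less than $ab$ and $R$ has weight less than $2ab$.

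To see this, start with $Q=x^a-c^ay^b$ and $R=\Delta-\lambda Q^2$. The weight bound gives $\deg_xR<2a$. If the leading term of $R$ in $x$ is $r(y)x^i$ with $i\ge a$, add $r(y)x^{i-a}/(2\lambda)$ to $Q$. This preserves both weight bounds and lowers $\deg_xR$. After finitely many steps we obtain (5).

Next we show that $A$ divides $R$. If $A$ is not constant, it is quadratic. Let $\eta\in\mathbb{C}$ be a zero of $A$. Then $\Delta(x,\eta)=-B(x,\eta)^2$, while $\Delta(\cdot,\eta)$ has leading coefficient $\lambda>0$. So $\eta$ is not real, and the two zeros of $A$ are distinct. At $y=\eta$ we have

$$
R=-\big(B+\sqrt{-\lambda}\,Q\big)\big(B-\sqrt{-\lambda}\,Q\big).
$$

The two factors differ by a polynomial of degree $a$ in $x$, so one of them has degree at least $a$. Since $\deg_xR<a$, the product must vanish identically. Therefore $R=AS$, with $S\in\mathbb{R}[x,y]$ and $\deg_xS<a$.

Along the branch we have $2\lambda QQ_x=-R_x$ and $Q_x\sim ac^{a-1}y^{(a-1)b/a}$. If $R$ were zero, then $Q$ and $g$ would vanish on the branch, contrary to (2). So let $w<2ab$ be the weight of $R$. The monomials $x^iy^j$ with $i<a$ have pairwise distinct weights. Hence $R$ has exact order $y^{w/a}$ along the branch. On the other hand, $R_x=O(y^{(w-b)/a})$, so

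$$
Q^2=O\big(y^{(2w-2ab)/a}\big)=o\big(y^{w/a}\big).
$$

Thus $g\sim S$ along the branch. There $S$ is asymptotic to its unique term of largest weight, so $\theta=i\mu+j$ for some integers $i,j\ge0$. This is impossible, because $0<\theta<1<\mu$.

$(iii)$ If $\sigma\ge4$, then $\deg\Delta\ge4b\ge8$. If $\sigma=2$, then $h=1$, so $a=\nu\ge2$ and $b\ge3$. Now $(ii)$ gives $\deg\Delta>6$. □

**Theorem 3.1** *Let $f$ be a polynomial on $\mathbb{R}^n$, where either $n=2$ and $\deg f\le7$, or $n=3$ and $\deg f\le5$. Then $f$ is bounded from below if and only if it satisfies $(H_n)$.*

*Proof* Necessity follows from Proposition 2.1. Suppose that $f$ satisfies $(H_n)$, that is, $(P_1)$, and that $f\to-\infty$ along some sequence. The degree of $f$ is even, so it is at most $6$ if $n=2$ and at most $4$ if $n=3$. By $(P_1)$, every nonzero linear form tends to infinity in absolute value along the sequence.

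Let $n=2$. By Lemma 2.1, we may choose coordinates in which a subsequence is horizontal. Then (S) holds with $A=1$, $B=0$ and $\Delta=C=f$. This contradicts Proposition 3.1$(iii)$.

Let $n=3$. By Lemma 2.1, we may assume that the sequence is $(x_j,y_j,z_j)$, with $z_j\gg x_j\gg y_j\gg1$. The coefficient of $z^4$ in $f$ equals $\lim f(x_j,y_j,z_j)/z_j^4\le0$. Since $f$ is bounded from below on every line, this coefficient is zero, and then the coefficient of $z^3$ vanishes identically. Thus

$$
f=A(x,y)z^2+2B(x,y)z+C(x,y),
$$

where $A$, $B$, $C$ have degrees at most $2$, $3$, $4$. For the same reason, $A\ge0$, and $B$ vanishes at every real zero of $A$. The polynomial $C=f(\cdot,\cdot,0)$ is bounded from below, so $A(x_j,y_j)>0$ for large $j$.

Let $\zeta_j:=-B(x_j,y_j)/A(x_j,y_j)$ be the minimizer of $f(x_j,y_j,\cdot)$, and fix $K>0$. The function $f$ is bounded from below on the plane $z=Kx$. Hence, for large $j$,

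$$
Kx_j<z_j\quad\text{and}\quad f(x_j,y_j,Kx_j)>f(x_j,y_j,z_j).
$$

Convexity in $z$ gives $\zeta_j>Kx_j$. As $K$ is arbitrary, $\zeta_j\gg x_j$.

Since $B(x_j,y_j)=O(x_j^3)$, we obtain $A(x_j,y_j)=o(x_j^2)$. So $A$ has no term in $x^2$. Being nonnegative and affine in $x$, it depends on $y$ only.

Now $g:=\min_zf=(AC-B^2)/A$ satisfies (S), and $\deg(AC-B^2)\le6$. This again contradicts Proposition 3.1$(iii)$. □

### 3.2 Unbounded Polynomials Satisfying the Conditions of Order $n$

The examples of this subsection have the form $f=\sum_iq_i^2-p$. Along any sequence with $f\to-\infty$, we have

$$
p\to+\infty,\qquad\text{and eventually}\qquad |q_i|\le\sqrt p,\quad |f|\le p.\tag{6}
$$

The usual chain of squares reaches order $n-1$. For $n=2$ it is, up to signs and the order of the variables, the quartic used in [7].

*Example 3.1* For $n\ge2$, let

$$
g_n(x):=\sum_{i<n}(x_i-x_{i+1}^2)^2-x_n .
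$$

This quartic is unbounded from below. If $g_n\to-\infty$, then (6) with $p=x_n$ gives $x_i\sim p^{2^{n-i}}$. If $\dim V\le n-2$, some linear form of norm one vanishes on $V$ and is not a multiple of $x_n$. Hence eventually $d_V\ge\delta p^2$ for some $\delta>0$, and $g_n+\varepsilon d_V$ cannot tend to $-\infty$. By Proposition 2.1, $g_n$ satisfies $(H_{n-1})$.

Condition $(H_n)$ detects this example, because the slowly growing quantity $p$ is a linear form. To avoid that, we take $p=x-y^2$ and force every linear form to grow faster than $p$. The difficulty is to do so in degree four. We multiply the chain of squares by $x$, and use the automatic inequality $x\ge p$ to control the errors.

**Theorem 3.2** *Put $p:=x-y^2$ and define*

$$
f_2(x,y):=(y-p^2)^2-p,\qquad f_3(x,y,z):=(z-xp)^2+(z^2-x^2y)^2-p.
$$

*For $n\ge4$ and $m:=n-3$, define*

$$
f_n(x,y,z_0,\dots,z_m):=(z_m-xy)^2+(z_0-x^2+yz_m)^2+\sum_{i=1}^m(xz_i-z_{i-1}^2)^2-p.
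$$

*These polynomials have degrees $8$, $6$ and $4$, respectively. Each $f_n$, $n\ge2$, is unbounded from below and satisfies $(H_n)$. More precisely, it satisfies $(P_\beta)$ for all $\beta>1/2$ if $n=2,3$, and for all $\beta>2^{3-n}$ if $n\ge4$.*

*Proof* Put $N:=2$ if $n\le3$, and $N:=2^m$ if $n\ge4$. Consider the curve

$$
y=t^N,\qquad x=t^{2N}+t,\qquad z=tx,\qquad z_i=t^{2^i}x,
$$

keeping only the relevant variables. On it $p=t$ and all the squares vanish. So $f_n=-t$ there, and $f_n$ is unbounded from below.

Now take any sequence with $f_n\to-\infty$. Then (6) holds, and we may assume that $x\ge p\ge1$.

For $n=2$, we get $y=p^2+O(\sqrt p)\sim p^2$ and $x=p+y^2\sim p^4$.

For $n=3$, we get $z/x=p+O(1)$ and $y=(z/x)^2+O(1)$. Thus $y\sim p^2$, $x\sim p^4$ and $z\sim p^5$.

For $n\ge4$, put $q:=z_m-xy$ and $q':=z_0-x^2+yz_m$. Then

$$
z_0=xp+q'-yq,\qquad |q'-yq|\le\sqrt p+|y|\sqrt p\le p+\frac{y^2+p}{2}\le2x.
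$$

Together with the bounds (6) on the other squares, this yields

$$
\frac{z_0}{x}=p+O(1),\qquad \frac{z_i}{x}=\Big(\frac{z_{i-1}}{x}\Big)^2+O(1),\qquad y=\frac{z_m}{x}+O(1).
$$

Consequently $y\sim p^N$, $x\sim p^{2N}$, and $z_i\sim p^{2N+2^i}$ for $0\le i\le m$.

In every case, the coordinates are asymptotic to pairwise distinct powers of $p$, all with exponent at least $N$. Hence $p^N=O(|\ell|)$ for each nonzero linear form $\ell$, and so $|f_n|=O(|\ell|^{1/N})$. Lemma 2.2 gives $(P_\beta)$ for $\beta>1/N$. Since $N\ge2$, Corollary 2.1$(ii)$ gives $(H_n)$. □

We can now prove the classification.

**Theorem 3.3** *Formula* (1) *holds for all $n,d\ge1$. In particular, conditions $(a)$ and $(b)$ characterize boundedness from below among polynomials of degree at most $d$ on $\mathbb{R}^n$ if and only if $n=1$, or $d\le3$, or $n=2$ and $d\le7$.*

*Proof* A polynomial of odd degree violates $(H_1)$, and so does a univariate polynomial that is unbounded from below. If a quadratic polynomial is unbounded from below, then either its quadratic part takes a negative value, or its linear part is nonzero on the kernel of the quadratic part. In both cases it violates $(H_1)$. This proves the first line of (1).

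In the cases of the second line, Theorem 3.1 gives $\kappa\le n$ and Example 3.1 gives $\kappa\ge n$. In the remaining cases, Theorem 3.2 gives $\kappa\ge n+1$ and Corollary 2.1$(iii)$ gives $\kappa\le n+1$. The last assertion lists the pairs with $\kappa\le2$. □

*Remark 3.1* The weaker condition $(b')$ of [2] requires $(b)$ only for $v=u$. It cannot replace $(b)$ in Theorem 3.3, because the plane quartic $g_2$ satisfies $(a)$ and $(b')$. Indeed, suppose that a sequence follows $(u,u)$, with $u\ne0$ and second scale $s_j$, and that $g_2\le-\delta s_j$ along it for some $\delta>0$. By Example 3.1, $u$ lies on the first axis, so $x_2=o(s_j)$. This contradicts $g_2\ge-x_2$.

### 3.3 Estimating the Slowest Rate of Decrease

Theorem 3.2 shows that even some sublinear penalties fail to detect unboundedness. To measure this, define

$$
\beta^*(n,d):=\inf\{\beta>0:\ \text{some polynomial of degree}\le d\text{ on }\mathbb{R}^n\text{ satisfies }(P_\beta)\text{ and is unbounded from below}\}.
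$$

For $0<\beta<\beta^*(n,d)$, condition $(P_\beta)$ characterizes boundedness from below in this class. Growth of polynomials relative to the norm is studied in [12,13]; here the comparison is with every linear form.

The lower bound in the next result uses a standard coercive deformation; compare [14].

**Proposition 3.2** *For $n\ge4$ we have $3^{1-n}\le\beta^*(n,4)\le2^{3-n}$.*

*Proof* The upper bound follows from Theorem 3.2. Let $f(x,y)$, with $(x,y)\in\mathbb{R}^{n-1}\times\mathbb{R}$, have degree at most $4$, satisfy $(P_\beta)$ and be unbounded from below. The function $v(y):=\inf_xf(x,y)$ satisfies $v(y)\ge-|y|^\beta-K$ for some $K$. Hence $v(y_j)\to-\infty$ for some sequence with $|y_j|\to\infty$.

Put $f_\varepsilon:=f+\varepsilon\sum_ix_i^4$ and $D:=3^{n-1}$, and work over the field $\mathbb{R}(\varepsilon,y)$. The resultant of the cubic parts in $x$ of the derivatives $\partial f_\varepsilon/\partial x_i$ is nonzero, as one sees by letting $\varepsilon\to\infty$. By Bézout's theorem, the quotient by the ideal of these derivatives has dimension $D$. So $1,f_\varepsilon,\dots,f_\varepsilon^D$ are linearly dependent in it.

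Clearing denominators, we find a nonzero real polynomial $P(\varepsilon,y,T)$, of degree at most $D$ in $T$, which vanishes whenever $T$ is a critical value of $f_\varepsilon(\cdot,y)$. For $\varepsilon>0$ the function $f_\varepsilon(\cdot,y)$ is coercive, and its minimum tends to $v(y)$ as $\varepsilon\downarrow0$.

Divide $P$ by the highest power of $\varepsilon$ that divides it, and let $\varepsilon\downarrow0$. We obtain $P_0(y,v(y))=0$, with $P_0\ne0$ and $\deg_TP_0\le D$. A subsequence of $(y_j,v(y_j))$ lies on one branch of $P_0=0$. The leading exponent of that branch is positive and has denominator at most $D$. Hence $\beta\ge1/D$. □

In the plane, this counting argument only gives a bound of order $1/d$. The true value is asymptotically twice as large.

**Theorem 3.4** *For $d\ge6$ we have $\beta^*(2,d)\ge2/(d-4)$. Moreover, $\beta^*(2,8)=1/2$, and*

$$
\beta^*(2,d)=\frac2d+O(d^{-3/2})\quad\text{as } d\to\infty.
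$$

*Proof* ($\ge$) Let $f$ have degree at most $d$, satisfy $(P_\beta)$ and be unbounded from below. We may assume that $\beta<1$. As in the proof of Theorem 3.1, $\deg f$ is even, and (S) holds in suitable coordinates with $g=\Delta=f$. We use the notation of Subsection 3.1. Since $\theta\le\beta$, it suffices to prove that $\theta\ge2/(d-4)$.

By Proposition 3.1$(i)$ and $ah=\nu\ge2$,

$$
d\ge\sigma b\ge(h+1)(a+1)\ge\nu+4.
$$

This settles the case $\nu\theta\ge2$. So assume that $\theta=1/\nu$. We will show that $\sigma\ge2h$.

Write

$$
f(X(t)+w,t^\nu)=\sum_iF_i(t)w^i.
$$

The $F_i$ are real Laurent series in $1/t$, with $F_0\sim-\gamma t$ and $F_1=0$. For $F_i\neq0$, let $\delta_i$ be its leading exponent in $t$, and put

$$
\rho:=\min\{(1-\delta_i)/i:\ i\ge2,\ F_i\ne0\}.
$$

This set is nonempty, since $\deg_xf\ge3$. For each $\omega$ with $\omega^h=1$ we have, coefficientwise in $s$,

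$$
t^{-1}f\big(X(\omega t)+st^\rho,t^\nu\big)=\sum_it^{i\rho-1}F_i(\omega t)s^i\longrightarrow\psi_\omega(s)\quad\text{as } t\to+\infty.\tag{7}
$$

Here $\psi_\omega$ is a polynomial of degree at least $2$ with $\psi_\omega(0)=-\gamma\omega$, and $\psi_1$ is real.

We have $\rho<\nu\mu$. Otherwise (7) would give $f(st^{\nu\mu},t^\nu)=O(t)$ for every $s$, contrary to (4) and $W/a>3$.

Next, $\rho$ is not an integer. If it were, then (7) with $\omega=1$ would also hold as $t\to-\infty$. Choose a real $s$ with $|\psi_1(s)|>\gamma$, and let $|t|\to\infty$ with $t\psi_1(s)<0$. The real curve $(X(t)+st^\rho,t^\nu)$ is horizontal, and along it $f/|y|^\theta\to-|\psi_1(s)|<-\gamma$. This contradicts (3).

By (7) and Hurwitz's theorem, there is $K>0$ such that, for large $t$, each complex disc with center $X(\omega t)$ and radius $Kt^\rho$ contains at least two zeros of $f(\cdot,t^\nu)$, counted with multiplicity.

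These $h$ discs are eventually disjoint. Indeed, for $\omega\ne\omega'$ we have $\psi_\omega(0)\ne\psi_{\omega'}(0)$, so (7) shows that $X(\omega t)-X(\omega't)$ is not $o(t^\rho)$. Its leading exponent is an integer, and therefore exceeds $\rho$.

We have found $2h$ zeros, all asymptotic to $ct^{\nu\mu}$. By (4) and Hurwitz's theorem, $\sigma\ge2h$.

If $\sigma\ge4$, then $d\ge\sigma(a+1)\ge2\nu+4$. If $\sigma=2$, then $h=1$, and Proposition 3.1$(ii)$ gives $\deg f>2b\ge2\nu+2$. As $\deg f$ is even, again $d\ge2\nu+4$. In both cases $\theta=1/\nu\ge2/(d-4)$.

($\le$) The polynomial $f_2$ gives $\beta^*(2,8)\le1/2$. For large degrees, take integers $e\ge r\ge1$ and put

$$
q:=x^r-y^{r+1},\qquad M:=x^{r-1}y^{e-r},\qquad f:=(1+M^2)q^{2e}-yq,\qquad \tau:=\frac{2}{r(2e-1)}.
$$

The degree of $f$ is $2e(r+2)-2$. Wherever $f<0$, we have

$$
|f|\le|yq|,\qquad |q|^{2e-1}\le\frac{|y|}{1+M^2}.\tag{8}
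$$

Along a sequence with $f\to-\infty$, it follows that $|y|\to\infty$ and eventually $|q|\le|y|$. Hence $|x|\sim|y|^{1+1/r}$ and $|M|\sim|y|^{e-1/r}$. Substituting in (8) gives $|f|=O(|y|^\tau)$. Since $|x|\gg|y|$, we have $|y|=O(|\ell|)$ for every nonzero linear form $\ell$. By Lemma 2.2, $f$ satisfies $(P_\beta)$ for all $\beta>\tau$.

On the curve given by $x>0$, $q=y^{\tau-1}/2$ and $y\to+\infty$, we have $f\sim(4^{-e}-\tfrac12)y^\tau$. So $f$ is unbounded from below.

Finally, for large $d$, choose $e=\lceil\sqrt d\,\rceil$ and $r=\lfloor d/(2e)\rfloor-2$. Then $1\le r\le e$, $\deg f\le d$, and $r(2e-1)=d-O(\sqrt d)$. Thus $\beta^*(2,d)\le\tau=2/d+O(d^{-3/2})$. □

## 4 Conclusions

For every dimension and degree, we found the order of asymptotic analysis that decides whether an unconstrained polynomial is bounded from below. Under conditions $(a)$ and $(b)$, boundedness along lines improves to global boundedness for plane polynomials of degree at most seven. This fails in degree eight, and it fails for quartics in three variables. Apart from the elementary cases, the general order $n+1$ can be lowered only in two variables up to degree seven and in three variables up to degree five, and then only by one.

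The exact value of $\beta^*(n,4)$ remains open, as does the analogue of (1) for polynomials restricted to polyhedra.

## References

1. Hadjisavvas, N., Luc, D. T.: Second-order asymptotic directions of unbounded sets with application to optimization. J. Convex Anal. 18, 181–202 (2011)
2. Flores-Bazán, F., Hadjisavvas, N., Lara, F., Montenegro, I.: First- and second-order asymptotic analysis with applications in quasiconvex optimization. J. Optim. Theory Appl. 170, 372–393 (2016)
3. Flores-Bazán, F., Hadjisavvas, N., Lara, F.: Second order asymptotic analysis: basic theory. J. Convex Anal. 22, 1173–1196 (2015)
4. Dudík, M., Schapire, R. E., Telgarsky, M.: Astral Space: Convex Analysis at Infinity. arXiv:2205.03260
5. Pataki, G., Touzov, A.: How do exponential size solutions arise in semidefinite programming? SIAM J. Optim. 34, 977–1005 (2024)
6. Bienstock, D., Del Pia, A., Hildebrand, R.: Complexity, exactness, and rationality in polynomial optimization. arXiv:2011.08347
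7. Del Pia, A.: A geometric characterization of unbounded integer cubic optimization problems via thin rays. arXiv:2511.02983
8. Pham, T. S.: Tangencies and polynomial optimization. arXiv:1902.06041
9. Lee, J. H., Lee, G. M., Pham, T. S.: Existence theorems for optimal solutions in semi-algebraic optimization. arXiv:2308.05349
10. Wall, C. T. C.: Singular Points of Plane Curves. Cambridge University Press, Cambridge (2004)
11. Abhyankar, S. S., Moh, T. T.: Newton–Puiseux expansion and generalized Tschirnhausen transformation I. J. Reine Angew. Math. 260, 47–83 (1973)
12. Hà, H. V., Pham, T. S.: On the Łojasiewicz exponent at infinity of real polynomials. Ann. Polon. Math. 94(3) (2008)
13. Johnson, J. M., Kollár, J.: How small can a polynomial be near infinity? Amer. Math. Monthly 118, 22–40 (2011)
14. Hanzon, B., Jibetean, D.: Global minimization of a multivariate polynomial using matrix methods. J. Global Optim. 27, 1–23 (2003)
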